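# Distributed Multi-Task Learning for Every Group of Machines at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that one distributed learner can give *every* subset of the machines, up to an additive term, the guarantee that the subset would get by leaving and running graph-regularized multi-task learning with its best graph. This holds for general convex losses, without letting one machine's gain offset another's loss, and with any number of adversarial machines. With $m$ machines and effective dimension $r$, the additive term costs $O(\log m)$ samples per machine at constant accuracy, against $r$ for learning alone, and this cannot be improved. A simple polynomial-time method attains $O(\sqrt{r\log m})$. We interpolate between the two results, and show that the trade-off between time and samples is optimal under a standard conjecture on sparse PCA.

## 1 Introduction

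We study $m$ machines, each of which draws samples from its own distribution $\mathcal D_i$ and wants a good predictor for that distribution. Wang, Wang, Kolar and Srebro (2018), following Maurer (2006), quantified the benefit of cooperation when a known graph describes which tasks are related. The number of samples per machine shrinks by a factor $\kappa\le1$ determined by the graph Laplacian, and for smooth losses this is achieved by averaging gradients with suitably skewed weights.

That guarantee concerns the average over all machines. A minority can be served badly while the average is good, and a group of closely related machines might do much better by leaving. The guarantee also requires the right graph and honest messages. Since every machine has its own objective, we ask for a learner that (1) serves every group about as well as the group could serve itself with its best graph; (2) gets no credit for helping one member at the expense of another; and (3) needs no assumption on the machines outside the group. There are $2^m$ overlapping groups with conflicting interests, so it is not evident that such a learner exists, or that it can be efficient.

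Guarantees for all groups were studied for bandits by Awerbuch and Kleinberg (2005), and for parametric estimation games by Donahue and Kleinberg (2021). Qiao (2018) treats realizable classification with adversarial participants. Sleeping experts (Freund et al., 1997; Blum and Lykouris, 2020) give group-wise regret for bounded losses and a listed family of groups, but listing all subsets takes exponential time. Efficient methods for untrusted data, mixtures and low-rank tasks (Charikar et al., 2017; Das et al., 2023; Kong et al., 2020; Pontil and Maurer, 2013) have requirements that are polynomial in the inverse fraction of related machines, or in the rank. They can be preferable when there are a few large groups. Deng and Qiao (2024) obtain a logarithmic overhead for clustered classification, through an NP-hard empirical risk minimization.

Many methods learn collaboration weights (Zantedeschi et al., 2020; Hashemi et al., 2024; Tupitsa et al., 2024; Philippenko et al., 2025; Kiselman and Levy, 2026). Their analyses concern optimization, or rely on the gradients of different tasks being close. The closest statistical result is that of Blanchard et al. (2024), who estimate many means and approach an oracle risk for each one. Their resolution is governed by the inverse square root of an effective dimension, as is that of our first method. Fermanian et al. (2026) apply this approach to tasks with close kernel mean embeddings. Our setting is agnostic: related tasks need only admit similar good predictors, and their distributions and gradients may be entirely different.

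Here we meet all three requirements. Theorem 1 does so in polynomial time, by letting each machine tune its own averaging weights on its own loss. To our knowledge, it is the first efficient guarantee of this kind for general convex losses, even for groups that share a single predictor. Theorem 2 spends more computation to reach the optimal sample complexity, and Theorems 3 and 4 give matching lower bounds. All proofs are in the appendices.

**Notations** We write $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. For matrices, $\langle \mathbf U,\mathbf V\rangle=\operatorname{tr}(\mathbf U^\top \mathbf V)$ and $\|\mathbf U\|_{\mathbf M}^2=\operatorname{tr}(\mathbf{UMU}^\top)$. Throughout, $m\ge2$ and $\Lambda=\log(2m)$.

## 2 Graph-based multi-task learning for every group

The loss $\ell(\mathbf w,\mathbf z)$ is convex in $\mathbf w\in\mathbb R^d$, with a measurable subgradient $\nabla\ell$. Machine $i$ draws $n$ independent samples and has finite expected loss $F_i(\mathbf w)=\mathbb E_{\mathbf z\sim\mathcal D_i}\ell(\mathbf w,\mathbf z)$.

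A fixed, unknown set of machines is *honest* and follows the algorithm. The others may send arbitrary messages. These may depend on everything that has happened so far, but not on samples that have yet to be drawn. For each honest $i$ and all $\mathbf w,\mathbf v$, we assume

$$\mathbb E_{\mathbf z\sim\mathcal D_i}\|\nabla\ell(\mathbf w,\mathbf z)\|^2\le L^2,\qquad \mathbb E_{\mathbf z\sim\mathcal D_i}\langle\nabla\ell(\mathbf w,\mathbf z),\mathbf v\rangle^2\le\sigma^2\|\mathbf v\|^2, \tag{1}$$

where $\sigma\le L$. We call $r=L^2/\sigma^2$ the *effective dimension*.

Every $L$-Lipschitz loss satisfies (1) with $\sigma=L$. For linear prediction with the hinge, logistic or absolute loss, $L^2$ and $\sigma^2$ are bounds on the trace and spectral norm of $\mathbb E\,\mathbf{xx}^\top$. Well-conditioned features therefore have $r\asymp d$.

**Groups and graphs** Fix $B>0$. A *group* is a set $C\subseteq[m]$ of size $N$, together with a weighted graph on $C$ with Laplacian $\mathbf L$, and a number $S>0$. Its reference class is

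$$\Omega=\left\{\mathbf U=[\mathbf u_i]_{i\in C}:\ \|\mathbf u_i\|\le B\ \ \forall i,\quad \operatorname{tr}(\mathbf{ULU}^\top)\le S^2\right\}.$$

Define

$$\mathbf M=\mathbf I+\frac{NB^2}{S^2}\mathbf L,\qquad \mathbf K=\mathbf M^{-1},\qquad \kappa=\frac{\operatorname{tr}\mathbf K}{N}\in\left[\frac1N,1\right].$$

In the notation of Wang et al. (2018), $\kappa=1/N+\rho(B,S)$. By their Corollary 2, an honest group with an $L$-Lipschitz loss that works alone and knows its graph attains average excess risk $4LB\sqrt{\kappa/n}$. Thus it needs $O(\kappa n_L)$ samples per machine, where $n_L=L^2B^2/\varepsilon^2$ is the cost of local learning.

**Excess risk without cancellation** For outputs $\widehat{\mathbf w}_i$ and a fixed $\mathbf U\in\Omega$, we measure

$$\Delta(C,\mathbf U)=\frac1N\sum_{i\in C\text{ honest}}\Big(\mathbb E F_i(\widehat{\mathbf w}_i)-F_i(\mathbf u_i)\Big)_+ . \tag{2}$$

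For an honest group, this dominates the usual average excess risk, and it can be much larger. Suppose half of the machines have loss $|w-1|$ and half have loss $|w+1|$. Every $w\in[-1,1]$ is an optimal consensus predictor, yet it has $\Delta\ge1/2$ against one of the common predictors $\pm1$.

Our algorithms receive only $m,n,L,\sigma,B$. Their bounds on (2) hold simultaneously for every $C$, every graph, every $S$ and every $\mathbf U\in\Omega$. We assume $r\ge\Lambda$ in Section 3. Otherwise local SGD, with excess risk $LB/\sqrt n$ on each machine, already attains the bounds.

## 3 Distributed algorithms

In both algorithms, machine $i$ evaluates one subgradient per sample and maintains the negative sum $\boldsymbol\theta_i$ of these subgradients. It outputs the average $\widehat{\mathbf w}_i$ of the $n$ points at which they were evaluated.

With a known graph, constant-stepsize gradient averaging amounts to $\mathbf w_i\propto\sum_kK_{ki}\boldsymbol\theta_k$. We learn the weights instead. For a rate $\gamma>0$, a direction $\mathbf v$ and a subgradient $\mathbf g$, define

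$$\widetilde{\mathbf v}=e^{-\gamma^2\sigma^2\|\mathbf v\|^2/2}\,\mathbf v,\qquad 
\phi(\mathbf v,\mathbf g)=\exp\Big(-\gamma\langle\mathbf g,\mathbf v\rangle-\tfrac{\gamma^2}{2}\langle\mathbf g,\mathbf v\rangle^2-\tfrac{\gamma^2\sigma^2}{2}\|\mathbf v\|^2\Big). \tag{3}$$

Multiplying a weight by $\phi$ is an exponentiated gradient step (Kivinen and Warmuth, 1997). The second-order corrections are in the spirit of Cesa-Bianchi et al. (2007) and Delyon (2009).

### 3.1 Learning the averaging weights separately

Let $n=bT$, where $T$ is the number of communication rounds, and set

$$h=\sqrt{\Lambda/r},\qquad \gamma=\frac{h}{4n\sigma^2},\qquad \pi=\frac{B}{(m+1)L\sqrt{n(1+h+b/r)}}.$$

**Algorithm 1.** Machine $i$ starts from $\boldsymbol\theta_i=\mathbf 0$ and $\mu_{0i}=\dots=\mu_{mi}=\pi$. In round $t=1,\dots,T$ it does the following.

1. Fix the directions for this round. For $k\in[m]\setminus\{i\}$, let $\mathbf v_k$ be the last vector received from machine $k$, or $\mathbf 0$ if there is none. Let $\mathbf v_i=\boldsymbol\theta_i$ and $\mathbf v_0=h(1-t/T)\boldsymbol\theta_i$.
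2. For each of $b$ fresh samples $\mathbf z$ in turn, compute
$$\mathbf w=\sum_{k=0}^m\mu_{ki}\widetilde{\mathbf v}_k,\quad \mathbf g=\nabla\ell(\mathbf w,\mathbf z),\quad \mu_{ki}\leftarrow\mu_{ki}\,\phi(\mathbf v_k,\mathbf g)\ \ \forall k,\quad \boldsymbol\theta_i\leftarrow\boldsymbol\theta_i-\mathbf g.$$
3. Send $\boldsymbol\theta_i$ to all machines.

**Theorem 1.** *For every group and every $\mathbf U\in\Omega$, Algorithm 1 satisfies*

$$\Delta(C,\mathbf U)\le18\,LB\sqrt{\frac{\kappa+\sqrt{\Lambda/r}+b/r}{n}}.$$

*This holds even if dishonest machines send different messages to different recipients.*

The idea is that each machine does nearly as well, on its linearized losses, as any fixed choice of weights. If the members of a group are compared with the columns of the *symmetric* matrix $\mathbf K$, their gains telescope into a quadratic potential, which pays for competing with $\Omega$. The cost of learning the weight on machine $k$ grows with $\|\boldsymbol\theta_k\|^2$, and this can be large. The extra direction $\mathbf v_0$ lets machine $k$ earn that cost back for the group.

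**Communication and time complexity** The term $b/r$ contributes at most $18\sigma B/\sqrt T$. Hence $O(\sigma^2B^2/\varepsilon^2)$ rounds suffice, independently of $r$ and $m$, and each machine broadcasts one vector per round. Each sample is used once and costs one subgradient and $O(md)$ operations.

### 3.2 Learning the averaging weights jointly

To get below $\sqrt{\Lambda/r}$, several machines must share the cost of learning one weight. We use the specialist update of Freund et al. (1997), with specialists that can be much smaller than the groups they protect. Fix an integer $q\ge1$ and set

$$\delta=\sqrt{\frac{\Lambda}{qr}}+\frac\Lambda r+\frac1m,\qquad \gamma=\frac{\Lambda}{12LB\sqrt{n\delta}},\qquad \eta_j=\frac{B}{12jL\sqrt{n\delta}}\quad(j\in[m]).$$

The machines take turns cyclically. At step $t=1,\dots,mn$, machine $i_t$ processes one sample and broadcasts its subgradient. Here we assume that all machines receive the same broadcast, with silence read as $\mathbf 0$. They can then all track the reported sums $\boldsymbol\theta_k$.

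A *committee* of order $p\in[q]$ is a triple $(\boldsymbol\nu,\boldsymbol\nu',\eta)$. Here $\eta\in\{\eta_1,\dots,\eta_m\}$, and $\boldsymbol\nu,\boldsymbol\nu'$ are nonnegative integer vectors in $\mathbb R^m$, each with sum $p$ and squared norm at most $9p$. Its members are the machines with $\nu_i+\nu_i'>0$. At step $t$, it recommends to the member $i=i_t$ the direction

$$\mathbf v=\frac\eta p\Big[\nu_i(\mathbf y'+c_t\mathbf y)+\nu_i'(\mathbf y+c_t\mathbf y')\Big], \tag{4}$$

where, using the sums before step $t$,

$$\mathbf y=\sum_k\nu_k\boldsymbol\theta_k,\qquad \mathbf y'=\sum_k\nu'_k\boldsymbol\theta_k,\qquad c_t=\frac{8\gamma\sigma^2\eta}{p}\sum_{s=t+1}^{mn}\big(\nu_{i_s}^2+\nu_{i_s}'^{\,2}\big).$$

Each half of a committee thus follows the gradients of the other half. For each machine we also add a *null* committee of order 1, which has that machine as its only member and recommends $\mathbf 0$.

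**Algorithm 2.** A committee $e$ of order $p$ starts with weight $\mu_e=(2m)^{-3p}$. At step $t$, let $E_t$ be the set of committees containing $i_t$. For $e\in E_t$, let $\mathbf v_e$ be its recommendation and let $\bar\mu_e=\mu_e/\sum_{f\in E_t}\mu_f$.

1. Machine $i_t$ sets $\mathbf w=\sum_{e\in E_t}\bar\mu_e\widetilde{\mathbf v}_e$, draws $\mathbf z$, and broadcasts $\mathbf g=\nabla\ell(\mathbf w,\mathbf z)$.
2. Every machine updates $\boldsymbol\theta_{i_t}\leftarrow\boldsymbol\theta_{i_t}-\mathbf g$ and
$$\mu_e\leftarrow\mu_e\,\phi(\mathbf v_e,\mathbf g)/Z_t\quad(e\in E_t),\qquad Z_t=\sum_{e\in E_t}\bar\mu_e\,\phi(\mathbf v_e,\mathbf g).$$

**Theorem 2.** *Algorithm 2 uses $m^{O(q)}nd$ operations in addition to the subgradients. For every group and every $\mathbf U\in\Omega$,*

$$\Delta(C,\mathbf U)\le79\,LB\sqrt{\frac{\kappa+\delta}{n}}=O\left(LB\sqrt{\frac{\kappa+\sqrt{\Lambda/(qr)}+\Lambda/r}{n}}\right).$$

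**Comparison of the different approaches** The table gives the samples per machine up to constants, in units of $\sigma^2B^2/\varepsilon^2$.

| Algorithm | Samples | Time | Guarantee |
|---|---|---|---|
| local | $r$ | polynomial | each machine |
| Wang et al. (2018) | $\kappa r$ | polynomial | average over one honest group with a known graph |
| Algorithm 1 | $\kappa r+\sqrt{r\log m}$ | polynomial | (2), for all groups and graphs |
| Algorithm 2 | $\kappa r+\sqrt{(r/q)\log m}+\log m$ | $m^{O(q)}nd$ | (2), for all groups and graphs |
| Algorithm 2, $q=\lceil r\rceil$ | $\kappa r+\log m$ | $m^{O(r)}nd$ | (2), for all groups and graphs |

## 4 Lower bounds

Both lower bounds apply to centralized learners with arbitrary outputs, and all machines in them are honest. They use only *homogeneous groups*: $N$ machines with the same distribution, compared with one common predictor. Taking the complete graph and $S\to0$ shows that Theorems 1 and 2 apply to such groups with $\kappa=1/N$.

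**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds. Let $r\ge1$ and $m\ge16N$. For every learner there are an $L$-Lipschitz instance satisfying (1) and a homogeneous group of size $N$ with*

$$\Delta(C,\mathbf U)\ge c\,\min\left\{\sigma B,\ \frac{LB}{\sqrt n},\ LB\sqrt{\frac{1/N+\log(m/N)/r}{n}}\right\}.$$

**Sample complexity** The first term is attained by the zero predictor and the second by local learning. For $N\le\sqrt m$, the third is attained by Algorithm 2 with $q=\lceil r\rceil$. In that range the minimax rate is therefore determined up to a constant.

For the computational bound, *sparse PCA* with parameters $(m,d,s,\beta)$ is the following testing problem. We observe $d$ independent vectors in $\mathbb R^m$, drawn either from $\mathcal N(\mathbf 0,\mathbf I)$ or from $\mathcal N(\mathbf 0,\mathbf I+\frac\beta s\boldsymbol\xi\boldsymbol\xi^\top)$. The entries of the hidden vector $\boldsymbol\xi$ are independent, equal to $+1$ and $-1$ with probability $s/(2m)$ each, and zero otherwise.

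**Theorem 4.** *Fix $a\in(1/2,1)$ and $c\ge0$, and let $d\to\infty$ with*

$$m=d^2,\quad N=\lceil d^a\rceil,\quad s=4N,\quad \beta=\log^{2c+1}d,\quad n=\lceil\beta d/s\rceil.$$

*Let $B=1$, $\sigma^2=17$ and $L^2=17d$, so that $r=d$. Suppose a learner guarantees $\Delta\le(\log^cd)\,LB/\sqrt{Nn}$ for all homogeneous groups of size $N$, on all instances satisfying (1). Then one call to it and $\mathrm{poly}(d)$ further operations solve sparse PCA with both error probabilities tending to zero.*

**Time complexity** Sparse PCA is a standard source of computational hardness (Berthet and Rigollet, 2013). At these parameters it is conjectured to require time $\exp(d^{2a-1-o(1)})$. Ding et al. (2019, Theorem 2.14) give low-degree evidence for this, and their enumeration of small subsets suggested our parameter $q$.

Algorithm 2 with $q=\lceil\Lambda N^2/r\rceil$ attains the rate $O(LB/\sqrt{Nn})$ in time $\exp(d^{2a-1+o(1)})$. So, for $m=r^2$, protecting all groups whose own saving $1/\kappa$ is $r^a$ falls into three cases.

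- For $a<1/2$, it is possible in polynomial time.
- For $1/2<a<1$, it is possible in time $\exp(r^{2a-1+o(1)})$. The exponent is optimal under the conjecture.
- For $1<a<2$, it is impossible.

The optimality of that exponent is our only conditional claim.

## 5 Connection to consensus learning

Consensus learning competes with the best single predictor on average. Since Theorems 1 and 2 hold for all groups, we can apply them to the machines that a given predictor would improve.

**Corollary 5.** *Suppose an algorithm guarantees $\Delta\le cLB\sqrt{(\kappa+\delta)/n}$ for all groups, as both of ours do, and let $n\ge2c^2\delta n_L$. Then for every $\mathbf u$ with $\|\mathbf u\|\le B$,*

$$\#\left\{\text{honest } i:\ \mathbb EF_i(\widehat{\mathbf w}_i)>F_i(\mathbf u)+\varepsilon\right\}\le 2c^2\,n_L/n .$$

Indeed, if this set has size $N\ge1$, the complete graph with $S\to0$ gives $\varepsilon^2<c^2L^2B^2/(Nn)+\varepsilon^2/2$.

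The number of exceptions does not grow with $m$. Up to a constant, it is the number of machines whose pooled samples suffice to learn one task. No relation between the tasks is assumed.

Similarly, taking $k$ disjoint cliques gives, for honest machines and any $\mathbf u_1,\dots,\mathbf u_k$ of norm at most $B$,

$$\frac1m\sum_{i=1}^m\Big(\mathbb EF_i(\widehat{\mathbf w}_i)-\min_{j\le k}F_i(\mathbf u_j)\Big)_+\le cLB\sqrt{\frac{k/m+\delta}{n}}.$$

Algorithm 1 therefore competes with the best clustering for every $k$, in polynomial time and without a separation condition.

Our bounds are in expectation and use all-to-all communication. High-probability versions and sparse communication networks remain open.

## A Three lemmas

Fix a group and $\mathbf U\in\Omega$. Let $A$ be the set of honest $i\in C$ with $\mathbb EF_i(\widehat{\mathbf w}_i)>F_i(\mathbf u_i)$. This set is deterministic.

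Let $\mathbf w_{ij}$ and $\mathbf g_{ij}$ be the $j$-th point and subgradient of machine $i$, and define its *gain*

$$\Gamma_i=-\mathbb E\sum_{j=1}^n\langle\mathbf g_{ij},\mathbf w_{ij}\rangle .$$

Let $\boldsymbol\Theta$ be the $d\times N$ matrix whose column $i$ is the final $\boldsymbol\theta_i$ for $i\in A$, and is zero for $i\in C\setminus A$.

We have $\phi\le e^{1/2}$ and $\|\widetilde{\mathbf v}\|\le1/(\gamma\sigma)$. The points of honest machines are therefore bounded whatever messages they receive. By (1), their sums $\boldsymbol\theta_i$ are square integrable. This makes all the expectations below finite.

**Lemma 6.** *For every $\eta>0$,*

$$nN\Delta(C,\mathbf U)\le\frac{NB^2}{\eta}+\frac\eta2\mathbb E\|\boldsymbol\Theta\|_{\mathbf K}^2-\sum_{i\in A}\Gamma_i .$$

*Proof.* Each point is chosen before its sample is drawn, so convexity gives

$$n\big(\mathbb EF_i(\widehat{\mathbf w}_i)-F_i(\mathbf u_i)\big)\le\mathbb E\sum_j\langle\mathbf g_{ij},\mathbf w_{ij}-\mathbf u_i\rangle=\mathbb E\langle\boldsymbol\theta_i,\mathbf u_i\rangle-\Gamma_i .$$

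Sum over $A$. Then use $\langle\boldsymbol\Theta,\mathbf U\rangle\le\frac\eta2\|\boldsymbol\Theta\|_{\mathbf K}^2+\frac1{2\eta}\|\mathbf U\|_{\mathbf M}^2$ and $\|\mathbf U\|_{\mathbf M}^2\le2NB^2$. □

**Lemma 7.** *Let $\mathbf g$ be an honest subgradient, and let $\mathbf v$ be determined before its sample is drawn. Conditionally on the past,*

$$\mathbb E\,\phi(\mathbf v,\mathbf g)\le1-\gamma\,\mathbb E\langle\mathbf g,\widetilde{\mathbf v}\rangle,\qquad \mathbb E\log\phi(\mathbf v,\mathbf g)\ge-\gamma\,\mathbb E\langle\mathbf g,\mathbf v\rangle-\gamma^2\sigma^2\|\mathbf v\|^2 .$$

*Proof.* Put $x=-\gamma\langle\mathbf g,\mathbf v\rangle$ and $V=\gamma^2\sigma^2\|\mathbf v\|^2$. By (1), $\mathbb Ex^2\le V$, which gives the second claim.

For all real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. For $x\ge0$ this follows from $x-x^2/2\le\log(1+x)$, and for $x\le0$ from $e^x\le1+x+x^2/2$. Hence

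$$\mathbb E\phi\le e^{-V/2}(1+V/2+\mathbb Ex)\le1+e^{-V/2}\,\mathbb Ex. \qquad\square$$

**Lemma 8.** *The matrix $\mathbf K$ has nonnegative entries and unit row sums. Let $\mathbf K_A$ be $\mathbf K$ with the rows and columns outside $A$ set to zero. There is a finite measure $\omega$ on probability vectors $\mathbf a$ supported on $A$ such that $\mathbf K_A=\int\mathbf{aa}^\top d\omega$. In particular,*

$$\int a_i\,d\omega\le1\quad\forall i,\qquad\int d\omega\le N,\qquad\int\|\mathbf a\|^2d\omega\le N\kappa .$$

*Proof.* The matrix $\mathbf M-\mathbf I$ is a graph Laplacian. Its heat kernel $\mathbf P_u=\exp(-u(\mathbf M-\mathbf I)/2)$ is therefore symmetric and entrywise nonnegative, with unit row sums. Moreover,

$$\mathbf K=\int_0^\infty e^{-u}\mathbf P_u^2\,du=\sum_{j\in C}\int_0^\infty e^{-u}(\mathbf P_u\mathbf e_j)(\mathbf P_u\mathbf e_j)^\top du .$$

Set the coordinates of $\mathbf P_u\mathbf e_j$ outside $A$ to zero. If the result is nonzero, write it as $c\,\mathbf a$ with $\mathbf a$ a probability vector, and give $\mathbf a$ the mass $c^2e^{-u}du$. The last three claims follow from $\int\mathbf a\,d\omega=\mathbf K_A\mathbf 1$ and $\operatorname{tr}\mathbf K_A\le\operatorname{tr}\mathbf K$. □

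## B Proof of Theorem 1

Set $\eta=B/\big(L\sqrt{n(\kappa+h+b/r)}\big)$. Since $1/m\le\kappa\le1$, we have $(m+1)\pi\le\eta\le(m+1)\sqrt m\,\pi$. Consequently,

$$2\eta\log(\eta/\pi)+(m+1)\pi\le\eta(3\Lambda+1)\le4\eta\Lambda. \tag{5}$$

**The gain of one machine** Fix $i\in A$, and let $\mu_{ki}$ denote its final weights. Multiply the first inequality of Lemma 7 by the current weight, and sum over samples and over $k$. This gives

$$\gamma\Gamma_i\ge\sum_{k=0}^m\mathbb E\mu_{ki}-(m+1)\pi .$$

Put $\alpha_{0i}=\eta$, and $\alpha_{ki}=\eta K_{ki}$ for $k\in A$. These numbers lie in $[0,\eta]$ and sum to at most $2\eta$. For $0\le\alpha\le\eta$ and $\mu>0$ we have

$$\mu\ge\alpha\mu/\eta\ge\alpha\log(\mu/\pi)-\alpha\log(\eta/\pi).$$

Apply this for $k\in A\cup\{0\}$, and discard the other weights, which are positive.

Now $\log(\mu_{ki}/\pi)$ is a sum of terms $\log\phi$. Let $\mathbf v_{ki}^t$ be the directions of machine $i$ in round $t$, and let $\mathbf G_i^t$ be the sum of its $b$ subgradients in that round. The second inequality of Lemma 7 and (5) give

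$$\Gamma_i\ge\sum_{k\in A\cup\{0\}}\alpha_{ki}\,\mathbb E\sum_{t=1}^T\Big(-\langle\mathbf G_i^t,\mathbf v_{ki}^t\rangle-b\gamma\sigma^2\|\mathbf v_{ki}^t\|^2\Big)-\frac{4\eta\Lambda}{\gamma}. \tag{6}$$

Only honest directions appear in (6).

**Summing over the group** Let $\boldsymbol\Theta^t$ be the value of $\boldsymbol\Theta$ after round $t$. Let $\mathbf G^t=\boldsymbol\Theta^{t-1}-\boldsymbol\Theta^t$ and $\mathbf H_t=\mathbf K+h(1-t/T)\mathbf I$. Since $\mathbf K$ is doubly stochastic and $h\le1$,

$$\sum_k\alpha_{ki}\mathbf v_{ki}^t=\eta\,\boldsymbol\Theta^{t-1}\mathbf H_t\mathbf e_i,\qquad\sum_{i\in A}\sum_k\alpha_{ki}\|\mathbf v_{ki}^t\|^2\le2\eta\|\boldsymbol\Theta^{t-1}\|_F^2 .$$

Also $2b\gamma\sigma^2=h/(2T)$ and $4\Lambda/\gamma=16nL^2h$. Summing (6) over $A$ yields

$$\sum_{i\in A}\Gamma_i\ge\eta\,\mathbb E\sum_{t=1}^T\Big(-\langle\mathbf G^t,\boldsymbol\Theta^{t-1}\mathbf H_t\rangle-\frac h{2T}\|\boldsymbol\Theta^{t-1}\|_F^2\Big)-16\eta nNL^2h .$$

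Because $\mathbf H_t$ is symmetric and $\mathbf H_{t-1}-\mathbf H_t=(h/T)\mathbf I$, the summand equals

$$\tfrac12\|\boldsymbol\Theta^t\|_{\mathbf H_t}^2-\tfrac12\|\boldsymbol\Theta^{t-1}\|_{\mathbf H_{t-1}}^2-\tfrac12\|\mathbf G^t\|_{\mathbf H_t}^2 .$$

The first two terms telescope to $\frac12\|\boldsymbol\Theta\|_{\mathbf K}^2$.

**The variance term** By (1), the conditional mean of each subgradient has norm at most $\sigma$. Splitting $\mathbf G_i^t$ into a martingale and a sum of conditional means gives $\mathbb E\|\mathbf G_i^t\|^2\le2bL^2+2b^2\sigma^2$.

Condition on the history at the start of round $t$, including all delivered messages. The vectors $\mathbf G_i^t$, $i\in A$, are then independent, with means of norm at most $b\sigma$. Hence $\mathbb E\langle\mathbf G_i^t,\mathbf G_k^t\rangle\le b^2\sigma^2$ for $i\ne k$.

The entries of $\mathbf H_t$ are nonnegative and sum to at most $2N$, and $\operatorname{tr}\mathbf H_t\le N(\kappa+h)$. Therefore

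$$\tfrac12\sum_t\mathbb E\|\mathbf G^t\|_{\mathbf H_t}^2\le nNL^2(\kappa+h+2b/r).$$

Substituting into Lemma 6, the term $\mathbb E\|\boldsymbol\Theta\|^2_{\mathbf K}$ cancels, and

$$\Delta(C,\mathbf U)\le\frac{B^2}{\eta n}+\eta L^2(\kappa+17h+2b/r)\le18LB\sqrt{\frac{\kappa+h+b/r}{n}}. \qquad\square$$

## C Proof of Theorem 2

Put $\lambda=3\Lambda/\gamma=36LB\sqrt{n\delta}$, and in this appendix let $h=\Lambda/(r\delta)$. The definition of $\delta$ gives $h\le1$ and $h/q\le\delta$. Every non-null committee has $0\le c_t\le144\gamma\sigma^2\eta_1n=h$.

**The gain of a committee's members** The update preserves the total weight for *any* broadcast vector. Initially the total is at most

$$m(2m)^{-3}+\sum_{p\ge1}m^{2p+1}(2m)^{-3p}<1.$$

So every final weight is at most 1. A committee $e$ of order $p$ therefore satisfies, on every run,

$$\sum_{t:\,e\in E_t}\log\phi(\mathbf v_e^t,\mathbf g^t)\le3p\Lambda+\sum_{t:\,e\in E_t}\log Z_t\le3p\Lambda+\sum_{t:\,e\in E_t}(Z_t-1).$$

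Suppose all its members lie in $A$. Then only honest steps occur in these sums, and at each of them Lemma 7 gives $\mathbb E(Z_t-1)\le-\gamma\,\mathbb E\langle\mathbf g^t,\mathbf w^t\rangle$. Applying Lemma 7 to the left side as well,

$$\sum_{i\in e}\Gamma_i\ge\mathbb E\sum_{t:\,e\in E_t}\Big(-\langle\mathbf g^t,\mathbf v_e^t\rangle-\gamma\sigma^2\|\mathbf v_e^t\|^2\Big)-p\lambda. \tag{7}$$

For the null committees, this reads

$$\Gamma_i+\lambda\ge0\qquad(i\in A). \tag{8}$$

**The potential of a committee** Let $e=(\boldsymbol\nu,\boldsymbol\nu',\eta)$ have its members in $A$. Let $\mathbf y_t,\mathbf y'_t$ be its two sums after step $t$, and define

$$\Phi_t=\langle\mathbf y_t,\mathbf y_t'\rangle+\frac{c_t}2Q_t,\qquad Q_t=\|\mathbf y_t\|^2+\|\mathbf y_t'\|^2 .$$

The potential changes only at steps of members. At such a step, write $i=i_t$ and $\chi_i=\nu_i^2+\nu_i'^{\,2}$. Expanding and using (4),

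$$\Phi_t-\Phi_{t-1}=-\frac p\eta\langle\mathbf g^t,\mathbf v_e^t\rangle+\Big(\nu_i\nu_i'+\frac{c_t\chi_i}2\Big)\|\mathbf g^t\|^2-\frac{4\gamma\sigma^2\eta\chi_i}{p}Q_{t-1}.$$

By Cauchy–Schwarz and $c_t\le1$, we have $\|\mathbf v_e^t\|^2\le4(\eta/p)^2\chi_iQ_{t-1}$. The summand in (7) is therefore at least

$$\frac\eta p\Big[\Phi_t-\Phi_{t-1}-\big(\nu_i\nu_i'+h\chi_i/2\big)\|\mathbf g^t\|^2\Big].$$

We have $\Phi_0=0$, $c_{mn}=0$ and $\sum_i\chi_i\le18p$. By (8), the left side of (7) is at most $\sum_i(\nu_i+\nu_i')(\Gamma_i+\lambda)$. Hence

$$\sum_{i\in A}(\nu_i+\nu_i')\Gamma_i\ge\frac\eta p\Big[\mathbb E\langle\boldsymbol{\Theta\nu},\boldsymbol{\Theta\nu}'\rangle-nL^2\big(\langle\boldsymbol\nu,\boldsymbol\nu'\rangle+9hp\big)\Big]-3p\lambda. \tag{9}$$

**From committees to graphs** Fix a probability vector $\mathbf a$ supported on $A$, and let $p=\min\{q,\lfloor\|\mathbf a\|^{-2}\rfloor\}$. Then

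$$p\|\mathbf a\|^2\le1,\qquad 1/p\le1/q+2\|\mathbf a\|^2.$$

Partition $[0,1)$ into intervals of lengths $a_i$. Draw one uniform point from each of the intervals $[(l-1)/p,\,l/p)$, $l\in[p]$, and let $\nu_i$ count the points in the $i$-th interval of the partition. Then $\mathbb E\boldsymbol\nu=p\mathbf a$ and $\nu_i\le pa_i+2$. At most $p$ entries are nonzero, so

$$\|\boldsymbol\nu\|\le p\|\mathbf a\|+2\sqrt p\le3\sqrt p .$$

Thus $\boldsymbol\nu$ and an independent copy $\boldsymbol\nu'$ always form a committee with members in $A$, for any $\eta\in\{\eta_j\}$. These draws are made only in the analysis and are independent of the run. Averaging (9) over them and dividing by $2p$ gives

$$\sum_{i\in A}a_i\Gamma_i\ge\frac\eta2\Big[\mathbb E\|\boldsymbol\Theta\mathbf a\|^2-nL^2\big(19\|\mathbf a\|^2+9\delta\big)\Big]-\frac32\lambda .$$

Integrate this against the measure of Lemma 8. The coefficient of $\Gamma_i$ becomes $\omega_i=\int a_i\,d\omega\le1$, and the total mass is $\sum_i\omega_i$. Adding $(1-\omega_i)$ times (8) for each $i\in A$ gives

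$$\sum_{i\in A}\Gamma_i\ge\frac\eta2\mathbb E\|\boldsymbol\Theta\|_{\mathbf K}^2-\frac{\eta nNL^2}2(19\kappa+9\delta)-\frac32N\lambda .$$

By Lemma 6,

$$\Delta(C,\mathbf U)\le\frac{B^2}{\eta n}+\frac{19}2\eta L^2(\kappa+\delta)+54LB\sqrt{\delta/n}.$$

Finally, let $x=\sqrt{(\kappa+\delta)/\delta}\in[1,\sqrt{m+1}]$. Take $\eta=\eta_j$ with $j=\lceil x\rceil\le\min\{m,2x\}$. The three terms are then at most $24$, $1$ and $54$ times $LB\sqrt{(\kappa+\delta)/n}$. The term $1/m$ in $\delta$ is at most $\kappa$. The running time follows because there are $m^{O(q)}$ committees, each of which can be updated in $O(d)$ operations per step. □

## D Proof of Theorem 3

**One family of tasks** Let $1\le p\le r$ and $n'\ge1$ be integers, and put $\tau=1/(4\sqrt{\max\{p,n'\}})$. For $\boldsymbol\epsilon\in\{\pm1\}^p$, let $\mathbf z\in\{\pm\sigma/2\}^p$ have independent coordinates and mean $\sigma\tau\boldsymbol\epsilon/2$. Put

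$$D=\|\mathbb E\mathbf z\|=\frac\sigma8\min\{1,\sqrt{p/n'}\},\qquad\ell(\mathbf w,\mathbf z)=-\langle\mathbf w,\mathbf z\rangle+D(\|\mathbf w\|-B)_+ .$$

The Lipschitz constant is at most $\sigma\sqrt p/2+D\le L$. The directional second moments are at most $\sigma^2/4+4D^2\le\sigma^2$. So (1) holds.

Let $\Pi$ be the projection onto the ball of radius $B$, and let $\mathbf u=B\boldsymbol\epsilon/\sqrt p$. For every $\mathbf w$,

$$F(\mathbf w)-F(\mathbf u)\ge R(\mathbf w):=DB-\langle\Pi\mathbf w,\mathbb E\mathbf z\rangle\in[0,2DB].$$

Suppose $\boldsymbol\epsilon$ is uniform and only $n'$ of the observed samples depend on it. The quantity $\mathbb E\,|\mathbb E[\epsilon_j\mid\text{data}]|$ is the total variation distance between the laws of the $j$-th coordinates of these samples under the two signs. The KL divergence per sample is $\tau\log\frac{1+\tau}{1-\tau}\le3\tau^2$. By Pinsker's inequality, the distance is at most $\sqrt{3/32}<1/3$.

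It follows that $\mathbb E\|\mathbb E[\boldsymbol\epsilon\mid\text{data}]\|^2\le p/3$. By Cauchy–Schwarz, every estimator satisfies

$$\mathbb ER(\widehat{\mathbf w})\ge(1-1/\sqrt3)DB\ge0.4\,DB. \tag{10}$$

**The term $1/N$** Give the first $N$ machines a common random $\boldsymbol\epsilon$, and give the others a fixed sign vector. Take $p=\lfloor r\rfloor$ and $n'=Nn$. By (10), some value of $\boldsymbol\epsilon$ gives

$$\Delta=\Omega\big(\sigma B\min\{1,\sqrt{r/(Nn)}\}\big).$$

**The term $\log(m/N)$** Give all machines independent sign vectors, with $n'=n$ and $p=\min\{\lfloor r\rfloor,\lfloor\log_2(m/(8N))\rfloor\}$. By (10), the signs can be fixed so that $\sum_i\mathbb ER_i\ge0.4\,DBm$.

At most $2^pN\le m/8$ machines have a sign vector held by fewer than $N$ machines. They contribute at most $DBm/4$ to this sum. Hence some class of at least $N$ identical machines has average $\mathbb ER_i\ge0.15\,DB$, and so do its $N$ worst members. This gives

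$$\Delta=\Omega\Big(\sigma B\min\big\{1,\sqrt{\min\{r,\log(m/N)\}/n}\big\}\Big).$$

Taking the larger of the two bounds proves the theorem. □

With $p=1$, the second construction also gives $\Delta\ge\sigma B/(40\sqrt n)$ for the single group $C=[m]$, against one of the common predictors $\pm B$. So a large effective dimension is necessary for improving on local learning under (2), even when the group and its complete graph are known.

## E Proof of Theorem 4

Arrange the observations as the columns of an $m\times d$ matrix with rows $\mathbf y_i$. Under the null hypothesis, $\mathbf y_i=\boldsymbol\zeta_i$. Under the alternative, $\mathbf y_i=\sqrt{\beta/s}\,\xi_i\mathbf f+\boldsymbol\zeta_i$. Here $\mathbf f,\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_m$ are independent standard Gaussian vectors in $\mathbb R^d$.

**The test** Draw independent standard Gaussian vectors $\mathbf x_{ij}$, and give machine $i$ the samples

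$$\mathbf z_{ij}=\frac{\mathbf y_i}{\sqrt n}+\mathbf x_{ij}-\frac1n\sum_{l=1}^n\mathbf x_{il},\qquad j\in[n].$$

Run the learner with $\ell(\mathbf w,\mathbf z)=-\langle\mathbf w,\mathbf z\rangle+2(\|\mathbf w\|-1)_+$, and let $\bar{\mathbf w}_i$ be the projection of $\widehat{\mathbf w}_i$ onto the unit ball. Declare the alternative if, for some $i$, the $N$ largest of the numbers $\langle\mathbf y_k,\bar{\mathbf w}_i\rangle^2$, $k\in[m]$, sum to more than $4d$.

**The null hypothesis** The spectral norm of an $N\times d$ standard Gaussian matrix exceeds $\sqrt d+\sqrt N+t$ with probability at most $e^{-t^2/2}$. Take $t=2\sqrt{N\log m}=o(\sqrt d)$ and a union bound over at most $m^N$ subsets. With probability $1-o(1)$, every matrix formed by $N$ of the rows $\boldsymbol\zeta_k$ has norm at most $2\sqrt d$. On this event the test is correct under the null hypothesis.

**The alternative** Given $(\boldsymbol\xi,\mathbf f)$, a covariance calculation shows that the $\mathbf z_{ij}$ are independent with law $\mathcal N(\xi_i\mathbf b,\mathbf I)$, where $\mathbf b=\sqrt{\beta/(sn)}\,\mathbf f$.

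With probability $1-o(1)$, we have $\|\mathbf b\|\in[1/2,2]$ and $\|\mathbf f\|\ge\sqrt d/2$, and at least $N$ indices have $\xi_i=1$. Condition on such a pair $(\boldsymbol\xi,\mathbf f)$, and let $C$ consist of the first $N$ of those indices. Each subgradient is a standard Gaussian vector plus a fixed vector of norm at most 4, so (1) holds.

For $i\in C$ and $\mathbf u=\mathbf b/\|\mathbf b\|$,

$$F_i(\widehat{\mathbf w}_i)-F_i(\mathbf u)\ge\|\mathbf b\|-\langle\bar{\mathbf w}_i,\mathbf b\rangle\ge0 .$$

By the learner's guarantee, the expected average of these quantities over $C$ is at most

$$(\log^cd)\sqrt{17d/(Nn)}\le\sqrt{68/\log d}.$$

By Markov's inequality, with probability $1-o(1)$ some $i\in C$ has $\langle\bar{\mathbf w}_i,\mathbf f\rangle\ge\|\mathbf f\|/2\ge\sqrt d/4$. On the spectral norm event above,

$$\Big(\sum_{k\in C}\langle\mathbf y_k,\bar{\mathbf w}_i\rangle^2\Big)^{1/2}\ge\sqrt{\frac{N\beta}s}\cdot\frac{\sqrt d}4-2\sqrt d=\Big(\frac{\sqrt\beta}8-2\Big)\sqrt d .$$

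This exceeds $2\sqrt d$ for large $d$, so the test declares the alternative. □

## References

B. Awerbuch and R. Kleinberg. Competitive collaborative learning. In *COLT*, 2005.

Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. In *COLT*, 2013.

G. Blanchard, J.-B. Fermanian, and H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038, 2024.

A. Blum and T. Lykouris. Advancing subgroup fairness via sleeping experts. In *ITCS*, 2020.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Mach. Learn.*, 66:321–352, 2007.

M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. In *STOC*, 2017.

A. Das, A. Jain, W. Kong, and R. Sen. Efficient list-decodable regression using batches. In *ICML*, 2023.

B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.*, 14:752–779, 2009.

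Y. Deng and M. Qiao. Collaborative learning with different labeling functions. arXiv:2402.10445, 2024.

Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira. Subexponential-time algorithms for sparse PCA. arXiv:1907.11635, 2019.

K. Donahue and J. Kleinberg. Model-sharing games: Analyzing federated learning under voluntary participation. In *AAAI*, 2021.

J.-B. Fermanian, B. Le Bars, and A. Bellet. Adaptive personalized federated learning via multi-task averaging of kernel mean embeddings. arXiv:2603.02233, 2026.

Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. In *STOC*, 1997.

D. Hashemi, L. He, and M. Jaggi. CoBo: Collaborative learning via bilevel optimization. arXiv:2409.05539, 2024.

Y. Kiselman and K. Y. Levy. SP-CACW: Convergence-aware client weighting for selfish personalized learning. arXiv:2606.29322, 2026.

J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Inf. Comput.*, 132(1):1–63, 1997.

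W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh. Meta-learning for mixed linear regression. In *ICML*, 2020.

A. Maurer. The Rademacher complexity of linear transformation classes. In *COLT*, 2006.

C. Philippenko, B. Le Bars, K. Scaman, and L. Massoulié. Adaptive collaboration for online personalized distributed learning with heterogeneous clients. arXiv:2507.06844, 2025.

M. Pontil and A. Maurer. Excess risk bounds for multitask learning with trace norm regularization. In *COLT*, 2013.

M. Qiao. Do outliers ruin collaboration? In *ICML*, 2018.

N. Tupitsa, S. Horváth, M. Takáč, and E. Gorbunov. Federated learning can find friends that are advantageous. arXiv:2402.05050, 2024.

W. Wang, J. Wang, M. Kolar, and N. Srebro. Distributed stochastic multi-task learning with graph regularization. arXiv:1802.03830, 2018.

V. Zantedeschi, A. Bellet, and M. Tommasi. Fully decentralized joint learning of personalized models and collaboration graphs. In *AISTATS*, 2020.
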